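# Discounted LQR: the exact stability boundary for large random plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal gain of a discounted linear quadratic regulator need not stabilize the plant, and the stabilizing discount factors need not form an interval. We determine them for large random plants. The state matrix has independent, identically distributed, centered entries with a bounded density and finite moments. The weights satisfy bounds independent of the order, and a positive fraction of the state directions is actuated. For each discount factor, we prove that the optimal closed-loop spectral radius concentrates around an explicit number, obtained from two scalar equations. If the state weight or the weighted actuation matrix is a multiple of the identity, this number decreases strictly with the discount factor, so there is at most one stability threshold. For suitable other weights, a stable random plant loses stability and then regains it as the discount factor increases. We also identify the limiting spectral radius for randomly coupled identical agents with arbitrary nominal dynamics.

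## I. Introduction

Discounting the cost of the linear quadratic regulator (LQR) removes its stability guarantee. The guarantee returns when the discount factor $\gamma$ is close enough to $1$ [2], and some learning algorithms raise $\gamma$ gradually for this reason [4]. Since smaller values make learning easier [3], one would like to know how small $\gamma$ can be.

Most available answers are Lyapunov certificates built from the optimal value function [1]–[3], [5]. De Brusse, Daafouz, Granzotto, Postoyan and Nešić [1] show that the usual certificates are conservative. They give a weaker sufficient condition, and an exact test that requires the closed-loop matrix. They also exhibit a stable second-order plant whose optimal closed loop is stable, then unstable, then stable again as $\gamma$ grows. Their tests treat one plant and one value of $\gamma$ at a time, after the Riccati equation has been solved. This leaves two questions.

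1. Which discount factors are stabilizing for a typical plant of large order, and can they be found without knowing its state matrix?
2. Does the loss and recovery of stability persist for such plants?

We answer both for state matrices with independent centered entries of variance $\sigma^2/n$, under the standing assumptions of Section III.

For question 1), Theorem 1 shows that the closed-loop spectral radius is within $O(n^{-1/20})$ of an explicit number $\varrho(\gamma)$, with probability $1-O(n^{-2})$. This number depends only on $\gamma$, $\sigma$, the input matrix and the weights. The estimate is two-sided, so it proves instability when $\varrho(\gamma)>1$ as well as stability when $\varrho(\gamma)<1$. To our knowledge, the formula is new even for $\gamma=1$, where it gives the decay rate of the standard LQR. Theorem 4 extends the convergence to randomly coupled identical agents, with an algebraic test in place of the formula.

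The answer to question 2) depends on the weights. If $Q$ or $BR^{-1}B^\top$ is a multiple of the identity, then $\varrho$ is strictly decreasing (Theorem 2). In contrast, for every $\sigma>0$ and $\gamma\in(0,1)$, there are diagonal weights for which $\varrho(\gamma)>1$ (Theorem 3).

The open-loop spectral radius of these plants is known to converge to $\sigma$ [6], [7]. Spectra of the associated Lyapunov solutions are studied in [8], [9], and Riccati recursions with coefficients redrawn at each step in [10]. These works do not describe the optimal closed loop, which depends nonlinearly on one fixed random matrix.

We study the closed loop through a matrix that contains both $A$ and $A^\top$. The methods of [11], [12] can exclude eigenvalues of such matrices from a region. Showing that eigenvalues are present is harder because the matrices are not normal; see [15] for a related model. Our argument has two ingredients. The first is an identity, specific to the LQR, that gives a polynomial resolvent bound. The second is a three-circles argument that turns this bound into a lower bound on the spectral radius. We also use the comparison theorems of [13], [14], and a Fock space factorization of the kind introduced by Haagerup and Lehner [16], [17]. Our scalar equations resemble the deterministic equivalents of [18].

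Sections II and III fix the notation and the model. Section IV computes the spectral radius, and Section V studies its dependence on $\gamma$. Section VI adds nominal dynamics, and Section VII concludes.

## II. Notation

We write $Z^\top$ for the transpose, $Z^*$ for the adjoint, $\|Z\|$ for the operator norm and $\rho(Z)$ for the spectral radius. The trace divided by the dimension is $\overline{\mathrm{tr}}\,Z$, and $\|Z\|_2^2:=\overline{\mathrm{tr}}\,ZZ^*$. For a matrix or bounded operator, $s(Z):=1/\|Z^{-1}\|$, with $s(Z):=0$ if $Z$ is not invertible. The function $s$ is $1$-Lipschitz, and $s(Z)$ is the distance from $0$ to the spectrum of $\left[\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right]$.

A scalar added to a matrix stands for that multiple of the identity. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\gamma$, $\sigma$, $c_0$ and the law of $\xi$, all introduced below.

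## III. Problem statement

### A. Discounted LQR with a random state matrix

Consider the system and cost

$$x_{k+1}=Ax_k+Bu_k,\qquad \sum_{k\ge0}\gamma^k\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\tag{1}$$

where $x_k\in\mathbb R^n$, $Q\succ0$, $R\succ0$ and $\gamma\in(0,1]$.

**Standing Assumption 1 (SA1).** $A=\bar A+\sigma X/\sqrt n$ with $\sigma>0$. The entries of $X$ are independent copies of a real random variable $\xi$ with mean $0$, variance $1$, a bounded density and finite moments of all orders. □

**Standing Assumption 2 (SA2).** The real matrices $\bar A,B,Q,R$ are deterministic. For a constant $c_0$, the norms of $\bar A$, $Q$, $Q^{-1}$ and $BR^{-1}B^\top$ are at most $c_0$, and $\overline{\mathrm{tr}}\,BR^{-1}B^\top\ge1/c_0$. □

SA2 requires the rank of $B$ to be a positive fraction of $n$, which may be small. The matrices $Q$ and $BR^{-1}B^\top$ need not commute. We use the abbreviations

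$$\hat A:=\sqrt\gamma A,\qquad G:=\gamma BR^{-1}B^\top,\qquad v:=\gamma\sigma^2 .$$

Since $B\ne0$ and $A$ has a density, $(A,B)$ is almost surely controllable. The optimal value function is then $x^\top P_\gamma x$ and the optimal input is $K_\gamma x$, where

$$F:=\sqrt\gamma(A+BK_\gamma)=(I+GP_\gamma)^{-1}\hat A,\qquad P_\gamma=Q+\hat A^\top P_\gamma F,\qquad\rho(F)<1;\tag{2}$$

see [1]. The gain $K_\gamma$ is stabilizing if and only if $\rho(F)<\sqrt\gamma$.

### B. What the value function certifies

Each of the following conditions implies stability. The first is the usual one, and the second is [1, Theorem 1]:

$$Q+(\gamma-1)P_\gamma\succ0,\tag{3}$$

$$\gamma^2P_\gamma BR^{-1}B^\top P_\gamma+Q+(\gamma-1)P_\gamma\succ0.\tag{4}$$

**Example 1.** Let $\bar A=0$, $\sigma=2$ and $B=Q=R=I$. We have $P_\gamma\succeq I+\frac{\gamma}{1+\gamma}A^\top A$ and $\|A\|\to4$. Hence (3) fails for large $n$ whenever $\gamma<15/17$. Condition (4) holds for $\gamma>1/3$, because $\gamma^2t^2+(\gamma-1)t+1$ then has no real root. Neither condition can show where stability is lost. □

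### C. Objectives

Our first goal is to compute $\rho(A+BK_\gamma)$ up to an error that vanishes with $n$. Our second goal is to describe the values of $\gamma$ for which the result is less than $1$.

## IV. Spectral radius of the optimal closed loop

### A. Main result

Let $D\in\mathbb C^{n\times n}$ satisfy $\|D\|\le c_0+1$. Only $D=I$ is needed until Section VI. For $\alpha\ge0$ and $\beta>0$, put $Q_\alpha:=Q+\alpha$ and $G_\beta:=G+\beta$. Then

$$\begin{bmatrix}Q_\alpha&D^*\\D&-G_\beta\end{bmatrix}^{-1}=\begin{bmatrix}S&E\\E^*&-T\end{bmatrix},\tag{5}$$

where

$$S=(Q_\alpha+D^*G_\beta^{-1}D)^{-1},\quad T=(G_\beta+DQ_\alpha^{-1}D^*)^{-1},\quad E=SD^*G_\beta^{-1}=Q_\alpha^{-1}D^*T .$$

Consider the two scalar equations

$$\alpha=v\,\overline{\mathrm{tr}}\,T,\qquad\beta=v\,\overline{\mathrm{tr}}\,S,\tag{6}$$

and, at a solution, define

$$a:=v\|E\|_2^2,\qquad b:=v^2\|S\|_2^2\|T\|_2^2 .\tag{7}$$

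**Lemma 1.** Equations (6) have a unique positive solution. It satisfies $\alpha,\beta\in[c,C]$ and $a+\sqrt b\le1-c$. □

*Proof.* Let $f:=v\,\overline{\mathrm{tr}}\,S$ and $g:=v\,\overline{\mathrm{tr}}\,T$. The function $f$ is nonincreasing in $\alpha$ and nondecreasing in $\beta$, and the opposite holds for $g$. Iterate $(\alpha,\beta)\mapsto(g,f)$ from $(0,v\|Q^{-1}\|)$. By induction, $g\ge\alpha$ and $f\le\beta$ at every iterate.

The diagonal blocks of the product of the two matrices in (5) give $\overline{\mathrm{tr}}\,Q_\alpha S=\overline{\mathrm{tr}}\,G_\beta T$. At every iterate, therefore,

$$v\big(\overline{\mathrm{tr}}\,QS-\overline{\mathrm{tr}}\,GT\big)=\beta g-\alpha f\ge0 .$$

Since $\beta\le v\|Q^{-1}\|$, we have $T\succeq c$. SA2 then gives $\overline{\mathrm{tr}}\,GT\ge c$, so $\overline{\mathrm{tr}}\,S\ge c$. As $\alpha S\preceq I$, it follows that $\alpha\le C$ and $\beta\ge f\ge c$. The monotone iteration thus converges to a solution, and $\alpha=g\ge c$ there.

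Suppose that $(\alpha,\beta)$ and $(\alpha',\beta')$ are distinct positive solutions. Exchanging them if necessary, $t:=\max(\beta'/\beta,\alpha/\alpha')>1$. Then $Q_{\alpha'}\succ Q_\alpha/t$ and $G_{\beta'}\preceq tG_\beta$, and the latter is not an equality because $G\neq0$. By (6), $\beta'<t\beta$ and $\alpha'>\alpha/t$, a contradiction.

Finally, $S=SQ_\alpha S+EG_\beta E^*$ and $T=TG_\beta T+E^*Q_\alpha E$. Taking traces yields

$$(1-a)\beta\ge(\alpha+c_0^{-1})\,v\|S\|_2^2,\qquad(1-a)\alpha\ge\beta\,v\|T\|_2^2 .$$

Hence $a<1$ and $(1-a)^2\ge(1+c)b$. Since $b\ge(\alpha\beta/v)^2\ge c$, the last claim follows. ∎

Now take $D=I$, so that $E=(I+G_\beta Q_\alpha)^{-1}$ and $a\ge c$. Define $y\in(0,1)$ and $\varrho(\gamma)$ by

$$y+\frac1y=\frac{1+a^2-b}{a}=2+\frac{(1-a)^2-b}{a},\qquad\varrho(\gamma):=\sqrt{y/\gamma}.\tag{8}$$

By Lemma 1, $y\in[c,1-c]$.

**Theorem 1.** Suppose that SA1 and SA2 hold with $\bar A=0$, and fix $\gamma\in(0,1]$. With probability at least $1-Cn^{-2}$,

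$$\big|\rho(A+BK_\gamma)-\varrho(\gamma)\big|\le Cn^{-1/20},$$

and at least $n^{1/20}$ eigenvalues of $A+BK_\gamma$ have modulus at least $\varrho(\gamma)-Cn^{-1/20}$. □

By (8), $\varrho(\gamma)<1$ is equivalent to

$$(1-a/\gamma)(1-a\gamma)>b.\tag{9}$$

Up to a vanishing margin, (9) is thus necessary and sufficient for stability with high probability.

The proof occupies the rest of this section. We may assume that $n$ is large. Lemmas 2–4 allow any $\bar A$ satisfying SA2.

### B. Reduction to a deterministic operator

For $z\ne0$, let

$$H(z):=\begin{bmatrix}Q&\hat A^\top-z^{-1}\\ \hat A-z&-G\end{bmatrix}.\tag{10}$$

The next lemma is the classical factorization of the symplectic pencil.

**Lemma 2.** $\det H(z)=\pm\det(I+GP_\gamma)\det(z-F)\det(z^{-1}-F)$. In particular, for $0<|z|\le1$, $H(z)$ is singular exactly when $z$ is an eigenvalue of $F$. □

*Proof.* Write $P=P_\gamma$. By (2),

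$$H(z)\begin{bmatrix}I&0\\zP&I\end{bmatrix}=\begin{bmatrix}\hat A^\top P&\hat A^\top-z^{-1}\\-(I+GP)&-G\end{bmatrix}\begin{bmatrix}z-F&0\\0&I\end{bmatrix}.$$

In the first factor on the right, add $\hat A^\top P(I+GP)^{-1}$ times the second block row to the first. That row becomes $[\,0\ \ F^\top-z^{-1}]$, which gives the determinant. The last claim follows from $\rho(F)<1$. ∎

The matrix $H(z)$ is affine in the entries $\xi_i$ of $X$, indexed by pairs $i=(j,k)$:

$$H(z)=H_0(z)+\sum_i\xi_iW_i,\qquad W_{(j,k)}:=\sqrt{\frac vn}\begin{bmatrix}0&e_ke_j^\top\\e_je_k^\top&0\end{bmatrix}.$$

Let $l_i$ be the left creation operators on the full Fock space over these indices, and let $\Omega$ be the vacuum vector. Thus $l_i^*l_{i'}=\delta_{ii'}$. Identifying a matrix $U$ with $U\otimes1$, define

$$L:=\sum_iW_i\otimes l_i,\qquad\mathbf H(z):=H_0(z)+L+L^*.$$

We use the following result. It combines the two-sided Gaussian bound of [13] with the spectrum universality theorem of [14].

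*Let $Z_0,Z_i$ be Hermitian $d\times d$ matrices. Let $\eta_i$ be independent real variables with mean $0$, variance $1$ and $|\eta_i|\|Z_i\|\le\vartheta$. Put $\sigma_Z^2=\|\sum_iZ_i^2\|$ and $v_Z^2=\sup_{\mathrm{tr}\,U^*U\le1}\sum_i|\mathrm{tr}\,Z_iU|^2$. For $t\ge0$, with probability at least $1-(d+1)e^{-t}$, the Hausdorff distance between the spectra of $Z_0+\sum_i\eta_iZ_i$ and $Z_0+\sum_iZ_i\otimes(l_i+l_i^*)$ is at most a universal constant times*

$$\sqrt{v_Z\sigma_Z}\,(\log d)^{3/4}+v_Z\sqrt t+\vartheta^{1/3}\sigma_Z^{2/3}t^{2/3}+\vartheta t.\tag{11}$$

In the next two lemmas, $c_1\in(0,1/2)$ is fixed, and constants may depend on it.

**Lemma 3.** With probability at least $1-Cn^{-2}$, we have $\|\hat A\|\le C$ and

$$|s(H(z))-s(\mathbf H(z))|\le n^{-1/7}\quad\text{whenever }c_1\le|z|\le1.\qquad\square$$

*Proof.* Truncate the $\xi_i$ at $n^{1/100}$, then recenter and rescale them. Since all moments are finite, this changes $\hat A$ by at most $1/n$ in norm, outside an event of probability $O(n^{-2})$.

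Apply (11) to the Hermitian dilation of $H(z)$, with $t=\log^2n$. Here $d=4n$, $\sigma_Z^2=v$ and $\vartheta\le Cn^{-49/100}$. The coefficient matrices have disjoint supports, so $v_Z^2=4v/n$. Hence (11) is $o(n^{-1/7})$.

Take a union bound over a $1/n$-net of the annulus, on which $H_0$ is Lipschitz. This proves the estimate on $s$. The norm bound follows from the same spectral comparison, because $\|\mathbf H(z)\|\le C$. ∎

### C. A polynomial resolvent bound

Lemma 3 says nothing below the scale $n^{-1/7}$. The next bound holds on any fixed circle, including circles that pass through the bulk of the spectrum.

**Lemma 4.** For each $r\in[c_1,1-c_1]$, with probability at least $1-Cn^{-2}$,

$$\frac1{2\pi}\int_0^{2\pi}\log^+\|H(re^{\mathrm i\phi})^{-1}\|\,d\phi\le21\log n.\qquad\square$$

*Proof.* Let $z=re^{\mathrm i\phi}$ with $\sin\phi\neq0$. The Schur complement of $Q$ in $H(z)$ is $-Y$, where

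$$Y:=G+(\hat A-z)Q^{-1}(\hat A^\top-z^{-1}).$$

The gradient of $\log\det Y$ with respect to $\hat A$ is $ZQ^{-1}$, where

$$Z:=Y^{-\top}(\hat A-z^{-1})+Y^{-1}(\hat A-z).$$

Multiplying by $Y^\top$ and rearranging gives

$$(Y+Y^\top)\,Y^{-1}\,(\hat A-z)=Y^\top Z+z^{-1}-z.\tag{12}$$

We bound $(Y+Y^\top)^{-1}$ deterministically. With $\omega:=z+z^{-1}$,

$$Y+Y^\top=2\big(G+\hat AQ^{-1}\hat A^\top+Q^{-1}\big)-\omega\big(\hat AQ^{-1}+Q^{-1}\hat A^\top\big).$$

Both brackets are real symmetric, and the first dominates $1/c_0$. For every complex unit vector $x$, it follows that

$$\big|\mathrm{Im}\big(\bar\omega\,x^*(Y+Y^\top)x\big)\big|\ge\frac{2|\mathrm{Im}\,\omega|}{c_0}=\frac{2(r^{-1}-r)|\sin\phi|}{c_0}.$$

Thus $\|(Y+Y^\top)^{-1}\|\le C/|\sin\phi|$. On the event $\|\hat A\|\le C$, identity (12) and block inversion give

$$\|H(z)^{-1}\|\le\frac{C}{|\sin\phi|}\,(1+\|Z\|)\,\big(1+\|(\hat A-z)^{-1}\|\big).$$

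It remains to bound the two random factors. The polynomial $\det Y=\pm\det H(z)/\det Q$ has degree at most two in each $\xi_i$. It is not identically zero, as it does not vanish at $\hat A=0$. Conditionally on the other entries, its logarithmic derivative in $\xi_i$ is almost surely a sum of at most two terms $1/(\xi_i-\zeta)$. The bounded density gives $\mathbb E|\xi-\zeta|^{-1/2}\le C$ for all $\zeta\in\mathbb C$. Summing over the $n^2$ entries, and including the scale factor $\sqrt{n/v}$, we get

$$\mathbb E\|Z\|^{1/2}\le Cn^{9/4}.$$

The same argument applied to $\det(\hat A-z)$ gives $\mathbb E\|(\hat A-z)^{-1}\|^{1/2}\le Cn^{9/4}$.

By Markov's inequality, the circle averages of both square roots are at most $n^5$, with probability at least $1-Cn^{-2}$. Now use $\log(1+t)\le2\log(1+\sqrt t)$, Jensen's inequality and the integrability of $\log|\sin\phi|$. The integral in the statement is at most $C+20\log n$. ∎

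### D. The edge of the deterministic operator

For a matrix $U$ with four $n\times n$ blocks, $L^*UL=\mathcal S(U)$, where

$$\mathcal S(U):=\sum_iW_iUW_i=\mathcal S_0(U)+\frac vn\begin{bmatrix}0&U_{21}^\top\\U_{12}^\top&0\end{bmatrix},\qquad\mathcal S_0(U):=v\begin{bmatrix}\overline{\mathrm{tr}}\,U_{22}&0\\0&\overline{\mathrm{tr}}\,U_{11}\end{bmatrix}.\tag{13}$$

Suppose that a matrix $M$ satisfies $M^{-1}=H_0(z)-\mathcal S_0(M)$. Expanding the product gives

$$(1+L^*M)\,M^{-1}\,(1+ML)=\mathbf H(z)+(\mathcal S-\mathcal S_0)(M).\tag{14}$$

By induction on $k$,

$$\big((ML)^k\big)^*(ML)^k=\mathcal T^k(I),\qquad\mathcal T(U):=\mathcal S(M^*UM).\tag{15}$$

The map $\mathcal T$ preserves the order of Hermitian matrices. Its main part $U\mapsto\mathcal S_0(M^*UM)$ acts on the matrices $\mathrm{diag}(x_1I,x_2I)$ by multiplying $(x_1,x_2)^\top$ by

$$\Gamma(M):=v\begin{bmatrix}\|M_{12}\|_2^2&\|M_{22}\|_2^2\\ \|M_{11}\|_2^2&\|M_{21}\|_2^2\end{bmatrix}.\tag{16}$$

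Replacing $M$ by $M^*$ exchanges the diagonal entries of $\Gamma(M)$ and leaves its eigenvalues unchanged.

**Lemma 5.** Let $\bar A=0$, $r_0:=\sqrt y$ and $\delta:=n^{-1/20}$. For large $n$:

(i) $s(\mathbf H(z))\ge c\delta^2$ if $r_0e^\delta\le|z|\le1$;

(ii) $s(\mathbf H(z))\le Cn^{-1/2}$ if $|z|=r_0$. □

*Proof.* Let $r_0\le|z|\le1$, and take $S,T,E$ from (5)–(6) with $D=I$. The matrix

$$M:=\begin{bmatrix}Q_\alpha&-z^{-1}\\-z&-G_\beta\end{bmatrix}^{-1}=\begin{bmatrix}S&-z^{-1}E\\-zE^\top&-T\end{bmatrix}$$

satisfies $M^{-1}=H_0(z)-\mathcal S_0(M)$ by (6). The norms of $M$, $M^{-1}$ and $L$ are at most $C$, so the last term of (14) has norm at most $C/n$.

Write $|z|=e^{-\tau}$ and $r_0=e^{-\tau_0}$. The Perron root of $\Gamma(M)$ is

$$\Lambda(\tau)=a\cosh2\tau+\sqrt{a^2\sinh^22\tau+b}.$$

This function is convex and increases to infinity, and $\Lambda(0)\le1-c$ by Lemma 1. At the point where it equals $1$, the equation $\det(I-\Gamma(M))=0$ reads $2a\cosh2\tau=1+a^2-b$. By (8), that point is $\tau_0$. Since $\tau_0\le C$, convexity gives $\Lambda(\tau)\le1-c\delta$ for $0\le\tau\le\tau_0-\delta$.

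All entries of $\Gamma(M)$ lie in $[c,C]$, so it has a Perron vector with entries in $[c,C]$. The corresponding block-diagonal matrix $U$ satisfies

$$(\Lambda-C/n)U\preceq\mathcal T(U)\preceq(\Lambda+C/n)U .$$

By (15), for every vector $f$ and every $k\ge0$,

$$c(\Lambda-C/n)^k\|f\|^2\le\|(ML)^kf\|^2\le C(\Lambda+C/n)^k\|f\|^2.\tag{17}$$

The same holds with $M^*$ in place of $M$.

In case (i), Neumann series show that $1+ML$ and $1+L^*M=(1+M^*L)^*$ have inverses of norm at most $C/\delta$. The claim follows from (14).

In case (ii), $\Lambda=1$. Let $f_0:=e_1\otimes\Omega$ and $f:=\sum_{k=0}^{n-1}(-ML)^kf_0$. The terms lie in different levels of the Fock space, so they are orthogonal, and (17) gives $\|f\|\ge c\sqrt n$. On the other hand, $(1+ML)f=f_0-(-ML)^nf_0$ has norm at most $C$. Again (14) gives the claim. ∎

### E. Proof of Theorem 1

Let $r_1:=r_0e^{-1000\delta}$ and $r_2:=r_0e^\delta$. Work on the events of Lemma 3 and of Lemma 4 with $r=r_1$.

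By Lemmas 3 and 5, $s(H(z))\ge cn^{-1/10}$ for $r_2\le|z|\le1$. Lemma 2 then gives $\rho(F)<r_2$.

For the lower bound, let $\mathcal I(r)$ be the average of $\log\|H(z)^{-1}\|$ over $|z|=r$. Lemmas 3–5 give

$$\mathcal I(r_1)\le21\log n,\qquad\mathcal I(r_0)\ge\tfrac17\log n-C,\qquad\mathcal I(r_2)\le\tfrac1{10}\log n+C.$$

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $F$ of modulus at least $r_1$, counted with multiplicity. By Lemma 2 and Cramer's rule, $\prod_j(z-\lambda_j)\,H(z)^{-1}$ extends holomorphically to a neighborhood of the annulus $r_1\le|z|\le r_2$. The logarithm of its norm is subharmonic, so its circle averages are convex in $\log r$ [20]. These averages equal

$$\mathcal I(r)+\sum_{j=1}^k\log\max(r,|\lambda_j|).$$

We have $\log r_0=\frac1{1001}\log r_1+\frac{1000}{1001}\log r_2$. Each term of the sum is nondecreasing in $r$, and increases by at most $\delta$ between $r_0$ and $r_2$. Therefore

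$$k\delta\ \ge\ \mathcal I(r_0)-\tfrac1{1001}\mathcal I(r_1)-\tfrac{1000}{1001}\mathcal I(r_2)\ \ge\ \Big(\tfrac17-\tfrac{21}{1001}-\tfrac1{10}\Big)\log n-C .$$

The coefficient of $\log n$ is positive. For large $n$ we obtain $k\ge1/\delta=n^{1/20}$, and in particular $\rho(F)\ge r_1$. Dividing by $\sqrt\gamma$ proves both claims. ∎

## V. Range of stabilizing discount factors

Throughout this section, $\bar A=0$. For any fixed weights,

$$\lim_{\gamma\to0}\varrho(\gamma)=\sigma,\qquad\varrho(1)<1.$$

The second claim follows from $y<1$. For the first, (6) gives $\beta\le v\|Q^{-1}\|$ and $\alpha\le v(\|Q\|+\alpha)$. As $\gamma\to0$, we thus have $E\to I$, $a/v\to1$ and $b\to0$, so $y/v\to1$. We now study what happens between these endpoints.

### A. Isotropic weights: a single threshold

**Theorem 2.** Suppose that $Q$ or $BR^{-1}B^\top$ is a multiple of the identity. Then $\varrho$ is continuous and strictly decreasing on $(0,1]$. Consequently:

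(i) if $\sigma\le1$, then $\varrho(\gamma)<1$ for every $\gamma\in(0,1]$;

(ii) if $\sigma>1$, there is a unique $\gamma_c\in(0,1)$ with $\varrho>1$ on $(0,\gamma_c)$ and $\varrho<1$ on $(\gamma_c,1]$. □

*Proof.* The numbers $a,b$ are unchanged when $(Q,G)$ is replaced by $(tQ,G/t)$ with $t>0$. When $G\succ0$, they are also unchanged when $Q$ and $G$ are exchanged. We may therefore assume that $Q=I$ and that $G$ has eigenvalues $vh$, where $h$ runs over the eigenvalues of the original matrix $QBR^{-1}B^\top/\sigma^2$. Write $\langle\cdot\rangle$ for the average over $h$. We use $v$ as the variable.

Put $x:=1+\alpha$, $\lambda:=1+x\beta$ and $\kappa:=xv/\lambda$. Then $T=xE$ and $S=(I-E)/x$, and the eigenvalues of $E$ are $1/(\lambda(1+\kappa h))$. With $m_j:=\overline{\mathrm{tr}}\,E^j$, equations (6) become

$$vm_1=1-1/x,\qquad\lambda-1=v(1-m_1).$$

In particular $vm_1<1$ and $\lambda-v=1/x>0$. Eliminating $x$ gives

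$$\frac1\lambda=1-\Big\langle\frac{\kappa^2h}{1+\kappa h}\Big\rangle,\qquad v=\frac{\kappa\lambda^2}{1+\kappa\lambda}.\tag{18}$$

These formulas express $\lambda$ and $v$ as smooth functions of $\kappa$ with positive derivatives. Hence $\kappa$ and $\lambda$ are smooth functions of $v$ with positive derivatives.

Let $\theta:=\varrho^2/\sigma^2=y/v$. Since $a=vm_2$ and $b=v^2m_2(1-2m_1+m_2)$, equation (8) reads

$$\frac1\theta+v^2\theta=\Psi:=\frac1{m_2}+v^2(2m_1-1)=\frac1{m_2}+v^2+2v-2v\lambda.\tag{19}$$

We first show that $\theta<m_1$. From $m_2\le m_1/\lambda$,

$$\Psi-\frac1{m_1}-v^2m_1\ge\frac{\lambda-1}{m_1}-v^2(1-m_1)=(\lambda-1)\Big(\frac1{m_1}-v\Big)>0.$$

Both $\theta$ and $m_1$ lie in $(0,1/v)$, where $t\mapsto1/t+v^2t$ is decreasing. This proves $\theta<m_1$.

Next, $1/m_2=\lambda^2/\langle(1+\kappa h)^{-2}\rangle$, and the denominator is at most $1$ and decreases with $v$. Thus $(1/m_2)'\ge2\lambda\lambda'>2v\lambda'$. Using $vm_1=v+1-\lambda$, we get

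$$\Psi'=(1/m_2)'-2v\lambda'+2vm_1>2v\theta .$$

Differentiating (19) gives $(v^2-\theta^{-2})\theta'=\Psi'-2v\theta>0$. Since $v\theta<1$, we conclude that $\theta'<0$. Items (i) and (ii) follow from the endpoint values. ∎

If the eigenvalue distribution of $QBR^{-1}B^\top$ does not depend on $n$, then neither does $\gamma_c$. Theorem 1 and the Borel–Cantelli lemma then give a zero-one law in case (ii). For each fixed $\gamma\ne\gamma_c$, almost surely, for all large $n$, the gain $K_\gamma$ is stabilizing if and only if $\gamma>\gamma_c$.

**Example 1 revisited.** Here $h=1/4$, and the threshold is given by $\theta=1/4$. Solving (18)–(19) numerically gives $\kappa\approx1.38$ and $\gamma_c\approx0.263$. By comparison, (3) fails for every $\gamma<15/17\approx0.882$. □

**Remark 1.** Let $Q=I$ and $1/2<\sigma\le1$. For each fixed $\gamma$, Theorems 1 and 2 give stability for large $n$. On the event $\|A\|\le3\sigma$, however, the left-hand sides of (3) and (4) both equal $\gamma(I-A^\top A)+O(\gamma^2)$, uniformly in $n$. Since $\|A\|\to2\sigma>1$, both certificates fail for all small $\gamma$. □

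### B. Unequal weights: loss and recovery of stability

Monotonicity can fail when the most heavily penalized states differ from the most strongly actuated ones.

**Theorem 3.** Let $\sigma>0$, $\gamma_0\in(0,1)$ and $\varepsilon>0$. There are positive definite diagonal $3\times3$ matrices $Q_0,R_0$ such that, for $n=3N$, $B=I$, $Q=Q_0\otimes I_N$ and $R=R_0\otimes I_N$, the function $\varrho$ is independent of $N$ and

$$\varrho(\gamma_0)>\gamma_0^{-1/2}-\varepsilon.\qquad\square$$

*Proof.* Let $v=\gamma_0\sigma^2$. For $0<x_0<x_1$, prescribe

$$Q_\alpha=\mathrm{diag}(x_1,x_0,x_0)\otimes I_N,\qquad G_\beta=\mathrm{diag}(x_0,x_1,x_0)\otimes I_N,$$

$$\alpha=\beta=\frac v3\Big(\frac{x_0+x_1}{1+x_0x_1}+\frac{x_0}{1+x_0^2}\Big).$$

If $\alpha<x_0$, then $Q:=Q_\alpha-\alpha$ and $G:=G_\beta-\beta$ are positive definite, and (6) holds. Take $R:=\gamma_0G^{-1}$.

As $x_1\to\infty$, we have $a\to\frac v3(1+x_0^2)^{-2}$. Both $\alpha/x_0$ and $a+\sqrt b$ tend to

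$$\chi(x_0):=\frac v3\Big(\frac1{x_0^2}+\frac1{1+x_0^2}\Big).$$

The function $\chi$ decreases continuously from $\infty$ to $0$. Choose $x_0$ with $\chi(x_0)$ slightly below $1$, and then $x_1$ large. Then $\alpha<x_0$, and $a+\sqrt b$ is as close to $1$ as desired while $a$ stays bounded away from $0$. By (8), $y$ is as close to $1$ as desired. ∎

Take $\sigma<1$ and $\varepsilon$ small. With probability tending to one, the plant is stable, and its optimal closed loop is stable at a sufficiently small fixed $\gamma$, unstable at $\gamma_0$, and stable at $\gamma=1$. For these weights, the behavior of [1, Example 1] is therefore typical.

**Example 2.** Take $\sigma^2=3/4$, $\gamma_0=2/5$, $x_0=1/3$ and $x_1=297$. Then $\alpha=491/1500<x_0$, $a=0.08102$ and $\sqrt b\approx0.8911$. The limiting open-loop spectral radius is about $0.866$, whereas $\varrho(\gamma_0)\approx1.076$. □

## VI. Plants with nominal dynamics

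We finally consider $N$ identical agents of order $p$ with random coupling. Fix real matrices $A_0$, $B_0\ne0$, $Q_0\succ0$ and $R_0\succ0$. Let $n=pN$ and

$$\bar A=A_0\otimes I_N,\quad B=B_0\otimes I_N,\quad Q=Q_0\otimes I_N,\quad R=R_0\otimes I_N.$$

Call $z\neq0$ *regular* if there are $\alpha,\beta\in\mathbb C$ such that

$$M:=\begin{bmatrix}Q_0+\alpha&\sqrt\gamma A_0^\top-z^{-1}\\ \sqrt\gamma A_0-z&-\gamma B_0R_0^{-1}B_0^\top-\beta\end{bmatrix}^{-1}$$

exists and satisfies

$$\alpha=-v\,\overline{\mathrm{tr}}\,M_{22},\qquad\beta=v\,\overline{\mathrm{tr}}\,M_{11},\qquad\rho(\Gamma(M))<1.\tag{20}$$

This test involves only matrices of size $2p$. Let $r_*$ be the supremum of $|z|$ over the non-regular points with $0<|z|\le1$, with $r_*:=0$ if there are none.

**Theorem 4.** Suppose that SA1 holds with the above data, and fix $\gamma\in(0,1]$. Then $r_*<1$, and $\rho(A+BK_\gamma)\to r_*/\sqrt\gamma$ almost surely as $N\to\infty$. □

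*Proof.* Define $\mathbf H_\infty(z)$ like $\mathbf H(z)$, but from the $p\times p$ data and with Hermitian coefficients

$$W_i=\begin{bmatrix}0&Z^*\\Z&0\end{bmatrix},\qquad Z\in\Big\{\sqrt{\tfrac v{2p}}\,e_je_k^\top,\ \mathrm i\sqrt{\tfrac v{2p}}\,e_je_k^\top:\ j,k\le p\Big\}.$$

For these coefficients, $\mathcal S=\mathcal S_0$ exactly.

*Step 1: $\mathbf H_\infty(z)$ is invertible if and only if $z$ is regular.* If $z$ is regular, then (15)–(16) show that $ML$ and $M^*L$ have spectral radius less than $1$. Invertibility follows from (14).

Conversely, suppose that $\mathbf H_\infty=\mathbf H_\infty(z)$ is invertible. Let $Jf:=f\otimes\Omega$. Split the Fock space into the vacuum and, for each $i$, the span of the words ending in $i$. The compression of $\mathbf H_\infty$ to each such branch is a copy of $\mathbf H_\infty$, coupled to the vacuum by $JW_i$. Distinct branches are not coupled.

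By the Schur complement formula, $M:=J^*\mathbf H_\infty^{-1}J$ satisfies $M^{-1}=H_0(z)-\mathcal S_0(M)$. This gives the two equalities in (20). Moreover, $\mathbf H_\infty^{-1}Jf$ has vacuum component $Mf$ and branch components $-\mathbf H_\infty^{-1}JW_iMf$. Hence $\Pi:=(\mathbf H_\infty^{-1}J)^*\mathbf H_\infty^{-1}J$ satisfies

$$\Pi=M^*\big(I+\mathcal S_0(\Pi)\big)M .$$

Write $I+\mathcal S_0(\Pi)=\mathrm{diag}(x_1I,x_2I)$. The positive vector $x$ satisfies $x=(1,1)^\top+\Gamma(M)x$, which implies $\rho(\Gamma(M))<1$.

Lemma 1, applied in dimension $p$ with $D=\sqrt\gamma A_0-z$, shows that every point of the unit circle is regular. Since invertibility is an open condition, $r_*<1$.

*Step 2: $|s(\mathbf H(z))-s(\mathbf H_\infty(z))|\le C/N$.* In both operators, the lower left block of $L+L^*$ has the form

$$\sqrt{v/p}\,\sum_{j,k\le p}e_je_k^\top\otimes\big(V_{jk}+V_{jk}'^{\,*}\big).$$

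For $\mathbf H_\infty$, the operators $V_{jk},V'_{jk}$ are $(l\pm\mathrm il')/\sqrt2$, where $l,l'$ are the two creation operators attached to $(j,k)$. They are isometries with pairwise orthogonal ranges. For $\mathbf H$,

$$V_{jk}=\frac1{\sqrt N}\sum_{\mu,\nu\le N}e_\mu e_\nu^\top\otimes l_{(j,\mu),(k,\nu)},\qquad V'_{jk}=\frac1{\sqrt N}\sum_{\mu,\nu\le N}e_\nu e_\mu^\top\otimes l_{(j,\mu),(k,\nu)} .$$

These satisfy the same relations, except that $V_{jk}^*V'_{jk}=1/N$. Replacing $V'_{jk}$ by $(V'_{jk}-V_{jk}/N)/\sqrt{1-N^{-2}}$ restores orthogonality and changes $\mathbf H$ by at most $C/N$.

In both families the ranges are orthogonal to the vacuum. By the uniqueness theorem for the Toeplitz–Cuntz algebra [19], two equally large finite families of isometries with orthogonal, non-spanning ranges generate canonically isomorphic $C^*$-algebras. Such an isomorphism preserves $s$, which proves the estimate.

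*Step 3: conclusion.* By Lemma 3, Step 2 and the Borel–Cantelli lemma, almost surely

$$|s(H(z))-s(\mathbf H_\infty(z))|\le2n^{-1/7}$$

on any fixed annulus $c_1\le|z|\le1$, for all large $N$. Lemma 2 and Step 1 give $\limsup\rho(F)\le r_*$.

Suppose that $r_*>0$, and choose a non-regular $z_*$ with $|z_*|=r_*$. Fix $0<r<r_1<r_*<r_2<1$. Almost surely, the bound of Lemma 4 at radius $r$ also holds for all large $N$.

If $\rho(F)<r$ for such an $N$, then $\psi:=\log^+\|H^{-1}\|$ is continuous and subharmonic on $r\le|z|\le1$, and is at most $C$ on $|z|=1$. It is therefore bounded by $C$ plus its Poisson integral for the exterior of the circle $|z|=r$. Lemma 4 yields $\psi\le C'\log n$ on $|z|=r_1$, where $C'$ depends on $r$ and $r_1$ but not on $r_2$. On $|z|=r_2$, we have $\psi\le C(r_2)$. The three-circles theorem gives

$$\tfrac17\log n-\log2\ \le\ \psi(z_*)\ \le\ C'\,\frac{\log(r_2/r_*)}{\log(r_2/r_1)}\,\log n+C(r_2).$$

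If $r_2$ is close enough to $r_*$, this is impossible for large $n$. Thus $\liminf\rho(F)\ge r$ almost surely, for every $r<r_*$. ∎

## VII. Conclusion

For large plants with independent centered entries, under SA1 and SA2, the scalar inequality (9) decides with high probability, and up to a vanishing margin, whether the discounted LQR is stabilizing. It requires neither the realization of $A$ nor a Riccati solution. Isotropic weights lead to at most one threshold in $\gamma$, while unequal weights can make the loss and recovery of stability typical. For randomly coupled identical agents, the test (20) gives the limiting spectral radius.

Several questions remain. The probabilistic statements hold for each fixed $\gamma$ and do not decide stability on the boundary $\varrho(\gamma)=1$. The exponent $1/20$ has not been optimized. The density assumption, which Lemma 4 needs, excludes discrete and sparse couplings. Finally, plants with $o(n)$ inputs fall outside SA2.
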